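# Designing Large Networks for Public Goods Games with Random Costs Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal can raise investment in a networked public goods game by building links between agents. Usually he must do so before he learns how costly each agent finds it to invest. We study this problem in its most symmetric form. All agents have the same fixed convex benefit function, and their costs are i.i.d. with finite support. All links are equally expensive, and the agents play the equilibrium with the most investors. The principal maximizes the expected fraction of investors in a large population.

We prove that, for every fixed positive rational budget of links per agent, no algorithm approximates the optimum, given the cost distribution and the desired accuracy. If links are instead bought at a given price, it is undecidable whether any network is better than the empty one. The proof embeds the subgroup tests from the refutation of the Aldous–Lyons conjecture into a single cost distribution.

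We also prove a positive result. For every accuracy and every bound on the budget, a finite catalogue of communities, attached to a common core, contains a near-optimal design for every cost distribution. The size that these communities need is not bounded by any computable function of the accuracy.

## 1 Introduction

Many contributions to a common good are worthwhile only in company. A resident joins a neighborhood watch if enough of her neighbors do. A firm maintains a security standard if enough of its partners do. When one participant drops out, others may follow.

Networked public goods games [5] model such situations. Kempe, Yu and Vorobeychik [14] proposed that a principal treat the network as a policy instrument, and edit it so that high investment becomes an equilibrium. They showed that the problem is governed by degree constraints. For convex, concave and sigmoid utilities, they used matchings to find the cheapest network on which everyone invests.

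Their principal knows every agent's cost of investing. In practice, links are built slowly and last a long time, while costs vary from one occasion to the next. A principal is therefore more likely to know only the distribution of costs. He then faces a structural question: should he build small cliques, trees, hubs, or something else? One would like a rule that turns the distribution into a near-optimal architecture.

We show that no algorithm implements such a rule to arbitrary prescribed accuracy. This holds although the agents are indistinguishable when the network is built, there is no initial network, and every pair of agents can be linked at the same cost. Our results concern large populations and the equilibrium with the most investors.

1. For every fixed rational budget $b>0$ of links per agent, the optimal fraction of investors cannot be computed to within an error given as part of the input.
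2. If links have a given price, it is undecidable whether some network beats the empty network. Hence the optimal gain from intervening cannot be approximated within any factor.
3. For each fixed accuracy and bounded budget, finitely many designs suffice for all cost distributions. Each consists of copies of one bounded community, attached to a core of vanishing relative size. The necessary community size has no computable bound.

The third result shows that the accuracy must be part of the input in the first. Table 1 gives a summary.

| Costs | Task, in the large-population limit | Result |
|---|---|---|
| observed by the principal | optimum under a budget | poly |
| random | fixed budget, fixed accuracy | poly, non-uniformly in the accuracy |
| random | fixed budget, accuracy in the input | uncomputable |
| random | priced links: beat the empty network | undecidable |

*Table 1: Complexity of the design problem.*

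**Related Work:** Our model is the convex case of [14], with an empty initial network, unit edge costs and random investment costs. Best responses follow a threshold rule, as in Granovetter [9]. Galeotti et al. [8] study network games in which the agents are uncertain, whereas here only the principal is. Cianfanelli et al. [6] optimize interventions that lower thresholds in large networks.

The closest design problem is that of Blume, Easley, Kleinberg, Kleinberg and Tardos [2]. They ask which $d$-regular graph best resists cascading failures under i.i.d. thresholds. They find that cliques, trees or hybrids can be preferable, depending on the distribution. We replace regularity by a link budget, as in [14], and the worst node by the average node. Our theorems do not cover their regular model.

Undecidability is known for freely specified statistics of graphs. See Hatami and Norine [11] for dense graphs and Csóka [7] for sparse ones. Bowen, Chapman, Lubotzky and Vidick [3, 4], building on $\mathrm{MIP}^*=\mathrm{RE}$ [12], showed that the value of a subgroup test cannot even be approximated. This refuted the Aldous–Lyons conjecture [1], and it is the one deep result that we use. Lyons, Terlov and Vidnyánszky [16] deduced that Alon's regularity lemma for bounded-degree graphs (see [15]) has no computable bound.

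In the sparse results above, a reduction may prescribe arbitrary local patterns. Our objective is fixed by the game and improves with every added link, and we may choose only one distribution on the integers. The main work is to show that this is enough. Our positive result uses compactness, as Alon's lemma does. It needs an additional argument because cascades can travel arbitrarily far.

We also use several standard devices: the equivalence of threshold and triggering processes from Kempe, Kleinberg and Tardos [13], the description of graph covers by permutations [10], the triangulation of a group presentation, and sprinkling from percolation theory.

## 2 Model

### 2.1 Binary Networked Public Goods Game

The agents are the nodes of a finite simple graph $G=(V,E)$. We write $n=|V|$, $N(v)$ for the neighborhood of $v$, and $k_v$ for its degree. Agent $v$ chooses whether to invest. If $z$ of her neighbors invest, her utility is $g(z+1)-c_v$ when she invests and $g(z)$ otherwise. Throughout,
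$$g(z)=z(z-1)/2 .$$
As in [14], ties are broken in favor of investing. Thus $v$ invests exactly when at least $c_v$ of her neighbors do.

The costs $c_v$ are drawn independently from a finitely supported distribution $\mu$ on $\{0,1,2,\dots\}$. When $\mu$ is an input, it is given as a list of rational probabilities. We write
$$f(z)=\Pr[c_v>z].$$

Once costs are realized, the agents play a pure strategy Nash equilibrium (PSNE). Say that a set $X$ *triggers* $v$ if $c_v>k_v-|N(v)\cap X|$. Let $X_0=\emptyset$, and let $X_{i+1}$ be the set of agents triggered by $X_i$. These sets increase to the least fixed point of a monotone map. We say that the members of this fixed point *defect*.

The fixed points are exactly the sets of non-investors of the PSNE. Hence the agents who do not defect form the greatest PSNE. It contains every set in which each member $v$ has at least $c_v$ neighbors. Let $I(G)$ be its expected size, and let $L(G)=n-I(G)$.

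### 2.2 Network Design

The principal chooses $G$ before the costs are drawn.

**Definition 1.** For a budget $b>0$, let
$$\mathrm{OPT}(\mu,b)=\lim_{n\to\infty}\ \max\{I(G)/n : |V|=n,\ |E|\le bn\}.$$
For a link price $\pi>0$, the *gain* of $G$ over the empty network is
$$\mathrm{gain}(G)=I(G)-\pi|E|-\mu(0)n=f(0)n-\pi|E|-L(G).$$

Gain is additive over components, and isolated nodes contribute zero.

A *community* $C$ is a graph in which each node also has a nonnegative integer number of *anchors*. An anchor acts as a neighbor who always invests. The *density* of $C$ is its total number of edges and anchors divided by its number of nodes. Its *value* $u(C,\mu)$ is the expected fraction of investors in its greatest PSNE.

**Lemma 2.** The limit in Definition 1 exists. It equals the supremum of $u(C,\mu)$ over communities of density at most $b$.

*Proof.* Fix such a community $C$. Let $s$ be at least the largest possible cost and the largest number of anchors at a node. Form a *core* clique on $s+1$ agents, who therefore never defect. Add as many copies of $C$ as the population and budget allow, replacing each node's anchors by edges to distinct core agents.

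The copies cover all but a bounded number of agents as $n\to\infty$. So the lower limit is at least $u(C,\mu)$. Every graph is a community without anchors, so the upper limit is at most the supremum. ∎

### 2.3 Cascades and Induced Weights

For $0\le j\le k$, define
$$\Delta_j(k)=\sum_{i=0}^j(-1)^{j-i}\binom ji f(k-i).$$
In particular, $\Delta_0(k)=f(k)$ and $\Delta_1(k)=f(k-1)-f(k)$.

A *witness* in $G$ is an acyclic digraph $H$ whose arcs run along edges of $G$ and which has a root from which all its nodes are reachable. A single node is a witness. The *weight* of $H$ is
$$w(H)=\prod_{v\in H}\Delta_{\mathrm{outdeg}_H(v)}(k_v).$$
Weights may be negative.

**Lemma 3.** $L(G)$ is the total weight of all witnesses in $G$. If a set of agents is forced never to defect, the expected number of defectors is the total weight of the witnesses avoiding that set.

*Proof.* Give each agent her own nondecreasing function $F_v:\{0,\dots,k_v\}\to[0,1]$. Consider any process in which agents independently draw monotone triggering rules, such that $X$ triggers $v$ with probability $q_v(X)=F_v(|N(v)\cap X|)$.

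The probability of a trajectory $X_0\subseteq X_1\subseteq\cdots$ is a product over agents. An agent who enters at step $i$ contributes $q_v(X_{i-1})-q_v(X_{i-2})$, where $q_v(X_{-1})=0$. An agent who never enters contributes $1-q_v(X_n)$. So the expected number of defectors is one polynomial in the values $F_v(j)$, common to all such processes.

Let $\Delta_{v,j}$ be the $j$th forward difference of $F_v$ at $0$. Suppose first that all $\Delta_{v,j}>0$ and all $F_v(k_v)<1$. Let $v$ choose each set $S\subseteq N(v)$ with probability $\Delta_{v,|S|}$, and choose nothing with the remaining probability. Let $X$ trigger $v$ if she chose a subset of $X$. By Newton's formula, this has probability $q_v(X)$.

Draw arcs from each agent to the members of her chosen set. Then $v$ defects exactly when the digraph reachable from $v$ is acyclic and all its nodes chose a set. It equals a given witness $H$ with probability $\prod_{v'\in H}\Delta_{v',\mathrm{outdeg}_H(v')}$.

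This proves the formula on a nonempty open set of values $F_v(j)$. Both sides are polynomials, so it holds everywhere. Now take $F_v(j)=f(k_v-j)$, or $F_v\equiv0$ for agents forced not to defect. ∎

## 3 Hardness Results

**Theorem 4.** There is an algorithm that, given a Turing machine $\mathcal M$ and a rational $b>0$, outputs a distribution $\mu$ and rationals $\pi,\gamma>0$ with the following properties.

1. If $\mathcal M$ does not halt, then $\mathrm{gain}(G)<0$ for every graph with at least one edge.
2. If $\mathcal M$ halts, then some graph with $|E|=bn$ has $\mathrm{gain}(G)\ge\gamma n$.

**Corollary 5.**

(a) For every fixed rational $b>0$, no algorithm takes $\mu$ and a rational $\delta>0$ and returns $\mathrm{OPT}(\mu,b)$ to within $\delta$.

(b) Given $\mu$ and $\pi$, it is undecidable whether some network has positive gain. No algorithm approximates $\sup_G \mathrm{gain}(G)/n$ within any multiplicative factor.

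*Proof.* In the first case of Theorem 4, $\mathrm{OPT}(\mu,b)\le\mu(0)+\pi b$. In the second, Lemma 2 gives $\mathrm{OPT}(\mu,b)\ge\mu(0)+\pi b+\gamma$. Taking $\delta=\gamma/3$ proves (a). The supremum in (b) is zero in the first case and positive in the second. ∎

The proof of Theorem 4 has four steps. The first two reduce halting to maximizing a weighted count of triangles over the covers of a fixed graph. The third uses degrees as labels, and a quadratic penalty, to force a network to be nearly such a cover. The fourth finds a distribution whose cascades produce both the penalty and the triangle weights.

### From subgroup tests to fixed points

An *action* assigns to each of finitely many generators a permutation of a common finite nonempty set. Words in the generators and their inverses act on the right. We write $\mathrm{fix}(w)$ for the fraction of points fixed by $w$.

A *test* consists of words $w_1,\dots,w_m$ and a rational function table $\varphi:\{0,1\}^m\to[0,1]$. The *pattern* $\chi(s)\in\{0,1\}^m$ of a point $s$ records which of the words fix $s$. The *value* of an action is the average of $\varphi(\chi(s))$ over all points.

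**Theorem 6 ([3, 4]).** From a Turing machine $\mathcal M$, one can compute a test and a rational $\lambda>0$ such that the supremum of the value over all actions is $1$ if $\mathcal M$ halts, and at most $1-\lambda$ otherwise.

This is the combination of Theorems 7.3 and 7.4 of [3], the latter proved in [4]. A test is described there as a distribution over challenges, and averaging the challenges gives $\varphi$. The supremum is called the sofic value.

A test looks at several words jointly. We need an objective that looks at one word at a time.

**Lemma 7.** From $\mathcal M$, one can compute nonempty words $v_j$ and rationals $\lambda_j$ such that
$$\Lambda=\lambda_0+\sum_{j\ge1}\lambda_j\,\mathrm{fix}(v_j)$$
is at least $1$ for some action if $\mathcal M$ halts, and at most $-1$ for every action otherwise.

*Proof.* Take the test of Theorem 6. Add a generator $\mathsf z$, and a generator $\mathsf y_\xi$ for each $\xi\in\{0,1\}^m$. Say that $s$ has *label* $\xi$ if $s\mathsf z=s\mathsf y_\xi$. With $w_0$ the empty word, put
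$$\alpha_\xi=\mathrm{fix}(\mathsf z\mathsf y_\xi^{-1}),\qquad \alpha_{\xi j}=\mathrm{fix}(w_j\mathsf z\mathsf y_\xi^{-1}),\qquad E_1=\sum_{j=0}^m\sum_{\xi\ne\xi'}\mathrm{fix}(w_j\mathsf y_{\xi'}\mathsf y_\xi^{-1}),$$
$$E_2=\sum_\xi\Big(\sum_{j:\xi_j=1}(\alpha_\xi-\alpha_{\xi j})+\sum_{j:\xi_j=0}\alpha_{\xi j}\Big),$$
$$\Lambda_0=\sum_\xi\varphi(\xi)\alpha_\xi-E_2-m2^m\Big(1-\sum_\xi\alpha_\xi+2E_1\Big).$$

We first show that $\Lambda_0$ is at most the value of the action. The fraction of points with label $\xi$ is $\alpha_\xi$. A point with labels $\xi\ne\xi'$ is fixed by $\mathsf y_{\xi'}\mathsf y_\xi^{-1}$. By inclusion–exclusion, the fraction $\nu$ of unlabeled points satisfies $\nu\le1-\sum_\xi\alpha_\xi+E_1$.

Let $\alpha'_{\xi j}$ be the fraction of points that have label $\xi$ and are fixed by $w_j$. All these points are counted by $\alpha_{\xi j}$. Conversely, suppose $sw_j\mathsf z=s\mathsf y_\xi$. If $sw_j$ has label $\xi$, then $sw_j=s$, so $s$ is counted by $\alpha'_{\xi j}$. If $sw_j$ has another label, then $s$ is counted by $E_1$. Otherwise $sw_j$ is unlabeled. Therefore
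$$\alpha'_{\xi j}\le\alpha_{\xi j}\le\alpha'_{\xi j}+\nu+E_1 .$$
Consider the fraction of points with label $\xi$ and pattern different from $\xi$. Summed over $\xi$, it is thus at most $E_2+m2^m(\nu+E_1)$. Since $0\le\varphi\le1$, the sum $\sum_\xi\varphi(\xi)\alpha_\xi$ exceeds the value by at most this amount. Hence $\Lambda_0$ is at most the value.

Next, take any action of the original generators on a set $S$, and extend it to $S\times\mathbb Z_2^m$. The original generators act on the first coordinate. The generator $\mathsf y_\xi$ adds $\xi$ to the second coordinate, and $\mathsf z$ adds the pattern of the first coordinate to the second. Every point now has its pattern as its only label, and $E_1=E_2=0$. So $\Lambda_0$ equals the value.

Thus $\Lambda_0$ and the value have the same supremum. Take $\Lambda=2+3(\Lambda_0-1)/\lambda$. ∎

### From fixed points to triangles

An *$N$-cover* of a graph $\Gamma$ has $N$ nodes of *type* $a$ for each node $a$ of $\Gamma$. For each edge $aa'$ of $\Gamma$, it has a perfect matching between types $a$ and $a'$, and it has no other edges.

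Number the nodes of each type. Each directed edge of $\Gamma$ then carries a permutation, and so does each walk. A triangle $T$ of $\Gamma$ has exactly $N\,\mathrm{fix}(T)$ triangles above it, where $\mathrm{fix}(T)$ refers to the walk around $T$. Every triangle of the cover arises in this way.

**Lemma 8.** From $\mathcal M$, one can compute a connected graph $\Gamma$ with at least four nodes and the following property. Given any positive rationals $\sigma(a)$, one can compute rationals $\omega_a$ and $\vartheta$ such that, with
$$W(T)=\sum_{a\in T}\omega_a\sum_{a'\in T\setminus\{a\}}\sigma(a'),\qquad \Phi=N\Big(\sum_{T}W(T)\,\mathrm{fix}(T)-\vartheta\Big),$$
some $N$-cover with $N\ge1$ has $\Phi\ge N$ if $\mathcal M$ halts, and every $N$-cover has $\Phi\le-N$ otherwise.

*Proof.* Start with one oriented 4-cycle for each generator of Lemma 7, the cycles sharing a single base node. Each word $v_j$ spells a closed walk $a_0,\dots,a_{\ell-1}$, where $\ell$ is a positive multiple of four and indices are taken modulo $\ell$. For each word, add:

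- a new cycle $q_0,\dots,q_{\ell-1}$ and the edges $a_iq_i$;
- for each $i$, a new node $u_i$ adjacent to $a_i,a_{i+1},q_i,q_{i+1}$;
- a new node $o$ adjacent to all $q_i$.

Without the nodes $u_i$ and $o$, the graph is bipartite, and these nodes are pairwise nonadjacent. So the triangles of $\Gamma$ are, for each word, four at each $u_i$ and the $\ell$ triangles $oq_iq_{i+1}$. Call $T_j=oq_0q_1$ the *test triangle* of $v_j$. Let $\mathcal R_j$ be the set of the other triangles of $v_j$.

In every cover,
$$|\mathrm{fix}(v_j)-\mathrm{fix}(T_j)|\le\sum_{T\in\mathcal R_j}(1-\mathrm{fix}(T)),\tag{1}$$
where each generator acts by the permutation of its 4-cycle.

To see this, note that exchanging one side of a triangle $T$ for the other two multiplies the permutation of a closed walk by a conjugate of $T$'s permutation or its inverse. This changes its fixed fraction by at most $1-\mathrm{fix}(T)$. Using each triangle at $u_i$ once, replace the step $a_ia_{i+1}$ by $a_iq_iq_{i+1}a_{i+1}$. After cancellation and conjugation, the walk is the cycle of the $q_i$. Now replace $q_iq_{i+1}$ by $q_ioq_{i+1}$ for every $i\ne0$. After cancellation, the walk is $T_j$. This proves (1).

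For the word $v_j$, set $\omega_o=\lambda_j/(\sigma(q_0)+\sigma(q_1))$. Give a common weight $\Omega$ to all nodes $u_i$ and all nodes $q_i$ with $i\ge2$. Give weight zero to all other nodes. Then $W(T_j)=\lambda_j$. Every triangle in $\mathcal R_j$ contains a node of weight $\Omega$, so we can choose $\Omega$ such that $W(T)\ge|\lambda_j|$ for all $j$ and all $T\in\mathcal R_j$.

Let $\vartheta=\sum_j\sum_{T\in\mathcal R_j}W(T)-\lambda_0$. By (1),
$$\frac\Phi N=\lambda_0+\sum_j\Big(\lambda_j\mathrm{fix}(T_j)-\sum_{T\in\mathcal R_j}W(T)(1-\mathrm{fix}(T))\Big)\le\Lambda .$$

Conversely, every action gives a cover with equality. Put each generator's permutation on one edge of its 4-cycle, and the identity on the other three. Put the identity on $a_iq_i$, $a_iu_i$ and $q_iu_i$. Copy the permutation of $a_i\to a_{i+1}$ to $q_i\to q_{i+1}$, $u_i\to a_{i+1}$ and $u_i\to q_{i+1}$. Finally, choose the permutations of $oq_1,oq_2,\dots,oq_{\ell-1},oq_0$ in this order, so that each triangle $oq_iq_{i+1}$ with $i\ne0$ carries the identity. Then $\mathrm{fix}(T)=1$ throughout each $\mathcal R_j$, and (1) gives $\Phi/N=\Lambda$. ∎

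### Forcing a cover with degrees

We now define the graph functionals that cascades will be able to imitate. A *score* is specified by:

- a finite set $\mathcal D$ of positive integers that contains $1$ and whose elements differ pairwise by at least $3$;
- rationals $\kappa_k$, $m_k$ and $x_k\ge0$ for each $k\in\mathcal D$.

Let $D=\max\mathcal D$, $K=D+\frac12$ and $\sigma_k=K-k$. A node used as a subscript of $\sigma,\kappa,m$ or $x$ stands for its degree. Put
$$y_v=\sum_{u\in N(v)}\sigma_u,\qquad P_v=\sum_{\{u,u'\}\subseteq N(v)}\sigma_u\sigma_{u'},\qquad \tau_v=\sum_{\substack{\{u,u'\}\subseteq N(v)\\ uu'\in E}}(\sigma_u+\sigma_{u'}),$$
where the last two sums run over pairs of distinct nodes.

A graph is *admissible* if all its degrees lie in $\mathcal D$. Its score is $\Psi(G)=\sum_v\psi(v)$, where
$$\psi(v)=\kappa_v-m_vy_v+x_vP_v+(x_v-1)\tau_v.\tag{2}$$

**Lemma 9.** From $\mathcal M$ and $b$, one can compute a score and a rational $\zeta>0$ with the following properties. If $\mathcal M$ does not halt, every admissible graph has $\Psi(G)\ge\zeta n$. If $\mathcal M$ halts, some nonempty admissible graph has $\Psi(G)\le-\zeta n$ and $|E|\ge bn$.

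*Proof.* Let the graph $\Gamma$ of Lemma 8 have nodes $1,\dots,h$. Put
$$r_a=h^a,\qquad \rho=h^h,\qquad R=4h\rho,\qquad d_a=R+r_a,\qquad \ell_a=d_a-\deg_\Gamma(a).$$
Define targets $Y^*_{d_a}=\ell_a+\sum_{a'\sim a}d_{a'}$, where $\sim$ is adjacency in $\Gamma$. Choose an integer $D\ge4b$ with $D\ge Y^*_{d_a}+\rho d_a$ for all $a$. Let
$$\mathcal D=\{1,d_1,\dots,d_h,D\},\qquad Y^*_1=R,\qquad Y_D^*=D^2.$$

In an admissible graph, call a node a *leaf* if its degree is $1$, of *type $a$* if its degree is $d_a$, and *heavy* if its degree is $D$. Heavy nodes serve only to use up the budget. The following nodes are *good*:

- a leaf whose neighbor has a type;
- a node of type $a$ whose neighbors are $\ell_a$ leaves and one node of each type $a'\sim a$;
- a heavy node whose neighbors are all heavy.

All other nodes are *bad*. Let $\beta$ be their number.

*Step 1: a penalty for bad nodes.* Let $m_k=Kk-Y_k^*$. Let $\kappa^0_k=\frac12(m_k^2+k\sigma_k^2)$, reduced by $\frac12\ell_ar_a^2$ when $k=d_a$. Put
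$$\Psi_0(G)=\sum_v(\kappa_v^0-m_vy_v+P_v).$$
We claim that
$$\Psi_0(G)\ge\beta/2,\qquad\text{and}\qquad\Psi_0(G)=0\ \text{ if }\beta=0.\tag{3}$$

Let $Y_v$ be the sum of the degrees of the neighbors of $v$. Then $y_v-m_v=Y^*_{k_v}-Y_v$. Moreover, $2P_v=y_v^2-\sum_{u\in N(v)}\sigma_u^2$, and the subtracted terms add up over $v$ to $\sum_vk_v\sigma_v^2$. Completing the square gives
$$2\Psi_0(G)=\sum_v(Y_v-Y^*_{k_v})^2-\sum_a\ \sum_{v\text{ of type }a}\ell_ar_a^2 .$$

A heavy node contributes $0$ if it is good and at least $1$ otherwise. A bad leaf contributes at least $1$. A good leaf contributes $r_a^2$, where $a$ is its neighbor's type, and we transfer this amount to that neighbor. A node $v$ of type $a$ with $\ell_a-j$ leaf neighbors is then left with
$$(Y_v-Y^*_{d_a})^2-jr_a^2 .\tag{4}$$

If $v$ has a heavy neighbor, (4) is at least $\rho^2d_a^2-\rho^2d_a\ge1$. Otherwise $v$ has $\deg_\Gamma(a)+j$ typed neighbors, and
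$$Y_v-Y^*_{d_a}=(R-1)j+\sum_{\text{typed }u\in N(v)}r_{\mathrm{type}(u)}-\sum_{a'\sim a}r_{a'} .$$
For $j>0$, this is at least $(R-1)j-h\rho$. For $j<0$, it is at most $(R-1)j+h\rho$. In both cases its absolute value is at least $2\rho|j|$, so (4) is at least $1$.

For $j=0$, both sums consist of fewer than $h$ powers of $h$. By uniqueness of base-$h$ expansions, they agree exactly when $v$ is good. This proves (3).

*Step 2: adding the triangle weights.* Apply Lemma 8 with $\sigma(a)=\sigma_{d_a}$. Let $P_a^*$ be the value of $P_v$ at a good node of type $a$, and let $n_0=h+\sum_a\ell_a$. For a small rational $\eta>0$, set
$$x_1=x_D=1,\qquad x_{d_a}=1-\eta\omega_a,$$
$$\kappa_1=\kappa_1^0,\qquad \kappa_D=\kappa_D^0+\frac{\eta}{2n_0},\qquad\kappa_{d_a}=\kappa^0_{d_a}+\eta\omega_aP_a^*+\eta\vartheta\,\mathbf 1[a=1].$$
Let $n_1$ count the nodes of type $1$, and $n_D$ the heavy nodes. Writing $a(v)$ for the type of $v$, we obtain
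$$\Psi=\Psi_0-\eta\sum_{\text{typed }v}\omega_{a(v)}(P_v-P^*_{a(v)})-\eta\Big(\sum_{\text{typed }v}\omega_{a(v)}\tau_v-\vartheta n_1\Big)+\frac{\eta n_D}{2n_0}.\tag{5}$$

In the rest of this proof, implied constants are computable and independent of $G$ and $\eta$. Only bad nodes contribute to the first sum in (5), so it is $O(\beta)$.

Let $G_0$ be the subgraph induced by the good typed nodes. It consists of one matching for each edge of $\Gamma$. A node left unmatched by one of its matchings has a bad neighbor, so there are $O(\beta)$ such nodes. Let $N$ be the size of the largest type class of $G_0$. Since $\Gamma$ is connected, all classes have size $N-O(\beta)$. Adding $O(\beta)$ nodes and edges therefore extends $G_0$ to an $N$-cover. If $N=0$, the cover is empty and $\Phi=0$.

Every triangle of $G$ with a typed node either lies in $G_0$ or contains a bad node. The cover has $O(\beta)$ triangles outside $G_0$, and $n_1=N+O(\beta)$. So the expression in large parentheses in (5) equals $\Phi+O(\beta)$. By (3),
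$$\Psi(G)\ge\frac\beta2-O(\eta\beta)-\eta\Phi+\frac{\eta n_D}{2n_0}.$$
Fix $\eta$ so small that the error term is at most $\beta/4$ and all $x_k\ge0$.

Suppose $\mathcal M$ does not halt. Then $\Phi\le-N$, so $\Psi(G)\ge\beta/4+\eta N+\eta n_D/(2n_0)$. There are at most $hN+\beta$ typed nodes, and every good leaf is adjacent to one. Hence $n\le n_D+O(N+\beta)$. This gives $\Psi(G)\ge\zeta n$ for a computable $\zeta>0$.

Suppose $\mathcal M$ halts. Take a cover with $\Phi\ge N$, and attach $\ell_a$ leaves to each node of type $a$. The result has $n_0N$ nodes, all good. By (3) and (5), its score is at most $-\eta/n_0$ per node. A clique on $D+1$ nodes has score $\eta/(2n_0)$ per node.

Take disjoint copies of these two graphs, with half of all nodes in cliques. The union has score at most $-\eta n/(4n_0)$ and at least $Dn/4\ge bn$ edges. Decrease $\zeta$ to at most $\eta/(4n_0)$. ∎

### Realizing a score by a cost distribution

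We use a distribution in which most agents have cost zero, and each of the costs $1,\dots,D$ has probability about $\varepsilon$. We tune it so that, on admissible graphs, the benefit of the links cancels their price through order $\varepsilon^3$. The score appears at order $\varepsilon^4$.

**Lemma 10.** Given a score, one can compute constants $C_0,\varepsilon_0>0$ with the following property. For every rational $\varepsilon\in(0,\varepsilon_0)$, one can compute $\mu$ and $\pi>0$ such that:

(i) every admissible graph satisfies $|\mathrm{gain}(G)+\varepsilon^4\Psi(G)|\le C_0\varepsilon^5n$;

(ii) for every graph $G$ with an edge, there is a nonempty admissible graph $G^\circ$ with
$$\mathrm{gain}(G)\le-\varepsilon^4\Psi(G^\circ)+C_0\varepsilon^5|V(G^\circ)|.$$

*Proof.* Implied constants depend only on the score. They come from finitely many explicit rational functions and geometric series, so they are computable. The same holds for the bound $\varepsilon_0$ below which the estimates are valid.

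*Step 1: the distribution.* Let
$$p=\varepsilon-\varepsilon^2\sigma_1-\varepsilon^3m_1,\qquad\pi=2p .$$
Define $e_0,\dots,e_D$ as follows. For each $k\in\mathcal D$, put
$$e_k=\varepsilon^4\kappa_k,\qquad e_{k-1}=\varepsilon^2(k-1)+\varepsilon^3\big(m_1-m_k-k(k-1)\big),$$
and, if $k>1$, put $e_{k-2}=\varepsilon^2(2k-4+x_k)$. The spacing of $\mathcal D$ makes these indices distinct. Set all remaining $e_k$ to $\varepsilon^2$.

Then $e_0=0$. For small $\varepsilon$, we have $e_k\ge\varepsilon^2$ whenever $1\le k\le D$ and $k\notin\mathcal D$. Let
$$f(k)=\frac{\varepsilon K-pk+e_k}{1+\varepsilon k}\quad(0\le k\le D),\qquad f(k)=0\quad(k>D).\tag{6}$$
For $k\le D$, expansion gives
$$f(k)=\varepsilon\sigma_k+\varepsilon^2k(k-1)+e_k+O(\varepsilon^3).\tag{7}$$
So $1>f(0)>\dots>f(D)>0$ for small $\varepsilon$. Hence $f$ is the tail of a rational distribution $\mu$ on $\{0,\dots,D+1\}$.

Write $t_k=\Delta_1(k)$. By (7), for $k\le D$,
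$$t_k=\varepsilon+O(\varepsilon^2),\qquad\Delta_j(k)=O(\varepsilon^2)\quad(j\ge2).\tag{8}$$
From (6), we have the exact identity $t_k(1+(k-1)\varepsilon)=p+e_{k-1}-e_k+\varepsilon f(k)$. Substituting (7) and the definition of $e_{k-1}$ gives
$$t_k(1+(k-1)\varepsilon)=\varepsilon-\varepsilon^3m_k+O(\varepsilon^4)\qquad(k\in\mathcal D).\tag{9}$$
Also by (7), for $k\in\mathcal D\setminus\{1\}$,
$$\Delta_2(k)=2\varepsilon^2+e_{k-2}-2e_{k-1}+O(\varepsilon^3)=\varepsilon^2x_k+O(\varepsilon^3).\tag{10}$$

*Step 2: graphs with all degrees in $\{1,\dots,D\}$.* Let $Z$ be the set of nodes whose degree is not in $\mathcal D$. Call a node *clean* if neither it nor any neighbor lies in $Z$. All but $O(|Z|)$ nodes are clean.

We evaluate the sum in Lemma 3. At most $2^{Dj}$ witnesses have $j$ nodes and a given root, since a witness is determined by listing its out-neighborhoods in breadth-first order. Each node contributes a factor $O(\varepsilon)$ to the weight. So witnesses with at least five nodes contribute $O(\varepsilon^5n)$ in total. By (8), the same holds for four-node witnesses with a node of outdegree at least two.

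Three kinds of witnesses remain:

- directed paths with at most three arcs;
- forks, with arcs $v\to u$ and $v\to u'$;
- forks with an additional arc between $u$ and $u'$.

By (7), (8) and (10), the last two kinds, rooted at a clean node $v$, contribute
$$\varepsilon^4x_v(P_v+\tau_v)+O(\varepsilon^5).\tag{11}$$
At any other root, they contribute $O(\varepsilon^4)$.

To count paths, we first count all non-backtracking walks $v_0\to\dots\to v_j$ with $0\le j\le3$. Such a walk has weight $f(k_{v_j})\prod_{i<j}t_{k_{v_i}}$. Let $J_j(v,u)$ be the sum of the products of $t$-factors over the walks that have at most $j$ arcs and end with the arc $v\to u$. Then $J_0=0$ and
$$J_{j+1}(v,u)=t_{k_v}\Big(1+\sum_{u'\in N(v)\setminus\{u\}}J_j(u',v)\Big).$$
By (8), $J_1$, $J_2$ and $J_3$ are always $\varepsilon+O(\varepsilon^2)$. By (9), $J_2(v,u)=\varepsilon+O(\varepsilon^3)$ if $v\notin Z$. Applying (9) again gives
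$$J_3(v,u)=\varepsilon-\varepsilon^3m_v+O(\varepsilon^4)\qquad\text{for clean }v.$$
The total weight of the walks is therefore
$$\sum_uf(k_u)\Big(1+\sum_{v\in N(u)}J_3(v,u)\Big)=\sum_uf(k_u)(1+\varepsilon k_u)-\varepsilon^4\sum_{\text{clean }v}m_vy_v+O(\varepsilon^3|Z|+\varepsilon^5n).\tag{12}$$
By (6), the first sum on the right equals $f(0)n-\pi|E|+\sum_ue_{k_u}$.

The walks that are not paths are those that go once around a triangle. Each triangle $T$ supports six of them, of total weight $2\varepsilon^4\sum_{u\in T}\sigma_u+O(\varepsilon^5)$. So we must subtract $\varepsilon^4\sum_v\tau_v+O(\varepsilon^5n)$. Combining this with (11) and (12), we get
$$-\mathrm{gain}(G)=\sum_{v\in Z}e_{k_v}+\varepsilon^4\sum_{\text{clean }v}\psi(v)+O(\varepsilon^3|Z|+\varepsilon^5n).\tag{13}$$
For $Z=\emptyset$, this is (i).

To *split* a node is to replace it by one new leaf for each incident edge. Let $G^\circ$ be obtained by splitting all nodes of $Z$. It is admissible and has at least $n$ nodes. Clean nodes keep their values $\psi(v)$, and $G^\circ$ has $O(|Z|)$ other nodes. So (13) gives
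$$-\mathrm{gain}(G)\ge(\varepsilon^2-O(\varepsilon^3))|Z|+\varepsilon^4\Psi(G^\circ)-O(\varepsilon^5n).$$
This proves (ii) for these graphs.

*Step 3: arbitrary graphs.* Deleting isolated nodes does not change the gain. Let $U$ be the set of nodes of degree greater than $D$. Splitting them gives a graph $G'$ with $\ell\ge(D+1)|U|$ new leaves and the same number of edges. By Step 2, it suffices to show that $\mathrm{gain}(G')\ge\mathrm{gain}(G)$.

Let $L_0\le L(G)$ be the expected number of defectors in $G$ when $U$ is forced never to defect. It equals the expected number in $G'$ when the new leaves are so forced. By Lemma 3, $L(G')-L_0$ is the total weight of the witnesses in $G'$ that contain a new leaf.

The one-node witnesses among these contribute $\ell f(1)$. At most $(D+1)^j2^{Dj}$ witnesses with $j$ nodes contain a given node, so the others contribute $O(\varepsilon^2\ell)$. Since $G'$ has $\ell-|U|$ more nodes than $G$,
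$$\begin{aligned}\mathrm{gain}(G')-\mathrm{gain}(G)&\ge f(0)(\ell-|U|)-\ell f(1)-O(\varepsilon^2\ell)\\&\ge\varepsilon\ell\Big(1-\frac K{D+1}\Big)-O(\varepsilon^2\ell).\end{aligned}$$
Because $K=D+\frac12$, this is nonnegative for small $\varepsilon$. ∎

### Proof of Theorem 4

Take the score and $\zeta$ from Lemma 9. Apply Lemma 10 with a rational $\varepsilon\in(0,\varepsilon_0)$ such that $C_0\varepsilon\le\zeta/2$.

If $\mathcal M$ does not halt, then (ii) gives $\mathrm{gain}(G)\le-\frac12\zeta\varepsilon^4|V(G^\circ)|<0$ for every graph with an edge.

If $\mathcal M$ halts, then Lemma 9 and (i) give a graph with $\mathrm{gain}(G)\ge\frac12\zeta\varepsilon^4n$ and $bn\le|E|\le Dn/2$. Take copies of it and add isolated nodes until there are exactly $b$ edges per node. Adding these nodes multiplies the population by at most $D/(2b)$ and preserves the gain. So $\gamma=b\zeta\varepsilon^4/D$ has the required property. ∎

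## 4 Tractable Cases

### 4.1 Observed Costs

The hardness disappears if the principal sees the costs before building the network.

**Proposition 11.** With observed costs, the optimal expected fraction of investors converges to
$$\max\Big\{\sum_kz_k:\ 0\le z_k\le\mu(k),\ \sum_kkz_k\le2b\Big\}.$$

*Proof.* An investor with cost $k$ has degree at least $k$, and the degrees sum to at most $2bn$. Conversely, agents with cost $k$ can all invest when grouped into cliques of size $k+1$. The empirical cost frequencies converge to $\mu$, which gives both bounds in the limit. ∎

### 4.2 Fixed Accuracy

**Theorem 12.** For all $\delta,B>0$, there is a finite catalogue of communities with the following property. For every finitely supported $\mu$ and every $b\in(0,B]$, some community in the catalogue has density at most $b$ and value at least $\mathrm{OPT}(\mu,b)-\delta$.

A small change in $\mu$ can set off a cascade through a large network, so the values of large networks need not be uniformly continuous in $\mu$. The proof compensates for such a change by detaching a few random agents.

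*Proof.* We take $\delta\in(0,1)$ rational and prove the statement with error $5\delta$.

To *detach* a node, delete its anchors and edges, and give each former neighbor one new anchor. This does not increase the density. For the other agents, the effect is the same as if the detached agent always invested.

Let $k_0=\lceil2B/\delta\rceil$. Call a community *bounded* if every node has at most $k_0$ edges and anchors in total. In a community of density at most $B$, at most a $\delta$ fraction of the nodes violate this condition. Detaching them gives a bounded community and loses at most $\delta$ in value.

The value of a bounded community $C$ is a polynomial $u(C,f)$ in $f=(f(0),\dots,f(k_0))$. This vector ranges over the compact set $\mathcal F$ of nonincreasing vectors in $[0,1]^{k_0+1}$. Let $U(f,b)$ be the supremum of $u(C,f)$ over bounded communities of density at most $b$. By Lemma 2,
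$$U(f,b)\ge\mathrm{OPT}(\mu,b)-\delta.\tag{14}$$

Next, let $b'$ be $b$ rounded down to a multiple of $\delta^2$. Then
$$U(f,b')\ge U(f,b)-2\delta.\tag{15}$$
Indeed, if $b\le\delta$, at most a $2\delta$ fraction of the nodes have an edge or anchor, so a single isolated node is good enough. If $b>\delta$, then $b'\ge(1-\delta)b$. We can then dilute copies of any community with a $\delta$ fraction of isolated nodes.

We now claim that for $f,f'\in\mathcal F$,
$$f'\ge(1-\delta)f\quad\Longrightarrow\quad U(f,b')\ge U(f',b')-\delta.\tag{16}$$
Take a bounded community $C$ of density at most $b'$. Mark each node independently with probability $\delta$, and draw costs with tail $f$. Resetting the costs of marked nodes to zero gives i.i.d. costs with tail $(1-\delta)f\le f'$. By monotonicity, the expected fraction of investors is then at least $u(C,f')$.

If we instead detach the marked nodes, the same unmarked agents invest. So the detached community has expected value at least $u(C,f')-\delta$ under $f$. Some choice of marks attains this bound, which proves (16).

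Fix one of the finitely many possible values of $b'$. For each $f\in\mathcal F$, choose a bounded community $C_f$ of density at most $b'$ with $u(C_f,f)>U(f,b')-\delta$. Consider the set of $f'\in\mathcal F$ such that
$$f'\ge(1-\delta)f\qquad\text{and}\qquad u(C_f,f')>U(f,b')-\delta .$$
It is a neighborhood of $f$ in $\mathcal F$, because coordinates with $f(z)=0$ impose no condition. On this set, (16) gives $u(C_f,f')\ge U(f',b')-2\delta$.

Finitely many such neighborhoods cover $\mathcal F$. Collect their communities for all $b'$. By (14) and (15), the total error is at most $5\delta$. ∎

Let $s_b(\delta)$ be the least $s$ such that, for every finitely supported $\mu$, some community with at most $s$ nodes and density at most $b$ has value at least $\mathrm{OPT}(\mu,b)-\delta$.

**Corollary 13.** Fix a rational $b>0$. For each fixed $\delta>0$, the number $s_b(\delta)$ is finite, and $\mathrm{OPT}(\mu,b)$ can be approximated to within $\delta$ in polynomial time. However, no computable function of $k$ is an upper bound on $s_b(1/k)$.

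*Proof.* Finiteness follows from Theorem 12. The algorithm evaluates the fixed polynomials of the catalogue's communities of density at most $b$, and returns the largest value.

There are only finitely many communities of a given size and density at most $b$, and their values can be computed exactly. A computable bound on $s_b(1/k)$ would therefore let us approximate $\mathrm{OPT}(\mu,b)$ to within $1/k$ by enumeration. This contradicts Corollary 5(a). ∎

## 5 Conclusion

When costs are known, inducing an equilibrium is a problem about degrees. When only their distribution is known, the short cycles of the network also matter, because they determine how defections overlap. We have shown that this effect can encode the halting problem, even among identical agents. Bounded communities around a core are always near-optimal, but there is no computable bound on how large they must be.

Several questions remain. First, the gaps in our reduction are very small, and Theorem 12 gives no estimate of the catalogue at practical accuracies. Explicit constant-factor designs would be valuable. Second, our agents play the greatest equilibrium. The least equilibrium has a different expansion, and our proof does not apply to it. Third, we use unequal degrees as labels, and the support of $\mu$ grows with the machine. We do not know whether the optimum is computable for regular networks, as in [2], or for distributions on a fixed support.

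## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electronic Journal of Probability* 12 (2007), 1454–1508.

[2] L. Blume, D. Easley, J. Kleinberg, R. Kleinberg and É. Tardos. Which networks are least susceptible to cascading failures? *FOCS* 2011, 393–402.

[3] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[4] L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[5] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory* 135 (2007), 478–494.

[6] L. Cianfanelli, S. Messina, G. Como and F. Fagnani. Optimal interventions on the linear threshold model in large-scale networks. arXiv:2605.11337.

[7] E. Csóka. An undecidability result on limits of sparse graphs. arXiv:1108.4995.

[8] A. Galeotti, S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv. Network games. *Review of Economic Studies* 77 (2010), 218–244.

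[9] M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology* 83 (1978), 1420–1443.

[10] J. L. Gross and T. W. Tucker. Generating all graph coverings by permutation voltage assignments. *Discrete Mathematics* 18 (1977), 273–283.

[11] H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society* 24 (2011), 547–565.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383.

[13] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. *KDD* 2003, 137–146.

[14] D. Kempe, S. Yu and Y. Vorobeychik. Inducing equilibria in networked public goods games through network structure modification. *AAMAS* 2020. arXiv:2002.10627.

[15] L. Lovász. Very large graphs. arXiv:0902.0132.

[16] C. Lyons, G. Terlov and Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. arXiv:2505.06215.
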